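\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\def\mb{\mathbf}
\def\mbb{\mathbb}

\begin{document}
\title{A short proof of the Safavi--Khan stability theorem for (sub-) stochastic LTV systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear time-varying systems with non-negative system matrices, in which each row either is stochastic with non-zero entries at least~$\beta_1\in(0,1)$, or sums to at most~$\beta_2<1$. Safavi and Khan proved that the unforced state tends to zero if the matrices can be grouped into slices, i.e. finite products with all row sums below one, whose lengths satisfy one of three conditions. We prove their theorem, with the same constants, from one observation: no product of~$k$ such matrices has a row sum strictly between~$1-\beta_1^{k-1}(1-\beta_2)$ and~$1$. This takes a few lines of induction and uses no graphs, paths, or reachable sets. The same proof gives stability whenever the slice lengths,~$L_j$, satisfy~$\sum_j\beta_1^{L_j}=\infty$. In dimension at least two, with~$\beta_1\leq1/2$ and~$\beta_2>0$, an example shows that no weaker condition on the lengths suffices.
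\end{abstract}

\section{Introduction}\label{intro}
Many algorithms for networks of mobile agents lead to the linear time-varying (LTV) system
\begin{equation}\label{ltv}
\mb{x}(k+1)=P_k\mb{x}(k)+B_k\mb{u}(k),\qquad k\geq0,
\end{equation}
where~$\mb{x}(k)\in\mbb{R}^n$ holds the states of~$n$ \emph{sensors},~$\mb{u}(k)$ holds those of the \emph{anchors}, and each~$P_k$ is non-negative with row sums at most one. The sensors forget their initial states exactly when~$P_k\cdots P_0\rightarrow0$. Since a sensor that does not update contributes a row of the identity, every factor may have spectral radius one, and contraction has to be sought in longer products.

Safavi and Khan,~\cite{SK}, call this setting \emph{Distributed Dynamic Fusion}. They group consecutive matrices into \emph{slices}, which are products with all row sums below one. Under bounds on the weights, their main theorem,~\cite[Theorem~1]{SK}, gives stability if all slices have bounded length, if infinitely many do, or if infinitely many obey a certain logarithmic bound. The result has been applied to localization in mobile networks,~\cite{SK2,SK3}. Its proof rests on a bound for the norm of a slice, reached through seven lemmas. These follow each row through the slice, record its first drop below one or its last update with an anchor, and identify a worst-case order of updates.

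Two other lines of work are close to ours. For stochastic matrices, it is standard that if the positive entries of~$k$ factors are at least~$\varepsilon$, then those of the product are at least~$\varepsilon^k$. Lorenz,~\cite{Lorenz}, combines this fact with a divergent series to obtain consensus under logarithmically growing communication intervals; see also~\cite{OPS}. The entrywise bound does not apply directly here, because a sensor that meets an anchor may give arbitrarily small weights to itself and to other sensors.

For sub-stochastic matrices, the usual tool is reachability from the rows with sum below one,~\cite{Azim,PTCF,TVFJ}. The closest work, and the shortest route to the theorem that we know in the literature, is that of Proskurnikov, Tempo, Cao, and Friedkin,~\cite{PTCF}, on opinion dynamics. They define a sequence of reachable sets recursively, derive an identity for the \emph{deficiency} of a row (one minus its sum), and bound the deficiencies on these sets by induction,~\cite[Lemmas~11 and~13]{PTCF}. This yields the norm bound of~\cite{SK} once a second induction shows that every row with positive deficiency lies in the reachable set. Their stability result,~\cite[Theorem~12]{PTCF}, concerns windows of a fixed length, although their lemmas would also serve for growing lengths.

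Our contribution is a proof that never determines \emph{which} rows have sum below one. We show that, in every product of system matrices, each deficiency is either zero or above an explicit threshold. This statement is its own induction hypothesis, and the definition of a slice excludes the first alternative. A single induction thus replaces the seven lemmas of~\cite{SK}, or the reachable sets and the two inductions of the route through~\cite{PTCF}. The norm bound itself is due to~\cite{SK}, the identity we use is a special case of~\cite[Lemma~13]{PTCF}, and the alternative ``zero or not too small'' is the one used for matrix entries in~\cite{Lorenz}. The simplification comes from applying that alternative to deficiencies.

Section~\ref{PF} recalls the model. The proof consists of Lemma~\ref{gap} in Section~\ref{IP} and one paragraph in Section~\ref{stability}, and relies on none of the cited results. The later sections are not needed for it: Section~\ref{app} treats the leader-follower algorithm, Section~\ref{example} gives an example on sharpness, and Section~\ref{conc} summarizes.

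\section{Problem formulation}\label{PF}
We write~$\mb{1}$ for the column vector of~$n$ ones, and read vector inequalities entrywise. A non-negative row is \emph{stochastic} if its sum is one, and \emph{sub-stochastic} if its sum is less than one. For a non-negative matrix, the induced norm~$\|\cdot\|_\infty$ is the largest row sum.

\subsection{Distributed Dynamic Fusion}
In the model of~\cite{SK}, at most one sensor updates at each time. It replaces its state by a non-negative combination of that state and the states of its current neighbors. The weights on sensors form its row of~$P_k$, and the weights on anchors form its row of~$B_k$. A sensor that does not update, or has no neighbors, keeps its state.

\subsection{Assumptions}
Fix~$\beta_1\in(0,1)$ and~$\beta_2\in[0,1)$. The assumptions of~\cite{SK} on the updating sensor are as follows.

\noindent{\bf A0}: If none of its neighbors is an anchor, its row of~$P_k$ is stochastic.

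\noindent{\bf A1}: If it has neighbors and all are sensors, its weights on itself and on each of them lie in~$[\beta_1,1)$.

\noindent{\bf A2}: If one of its neighbors is an anchor, its row of~$P_k$ sums to at most~$\beta_2$.

\noindent Consequently, every row of every~$P_k$, including the rows of the identity, is non-negative and of one of two types:
\begin{enumerate}[(a)]
\item it sums to one, and its non-zero entries are at least~$\beta_1$;
\item it sums to at most~$\beta_2$.
\end{enumerate}

{\bf Remarks:} Lemma~\ref{gap} and Theorem~\ref{main} use only this description of the rows, so they also allow simultaneous updates and zero self-weights. Assumption {\bf A2} in~\cite{SK} includes a lower bound on the anchor weights, which we do not need.

\section{Infinite product of (sub-) stochastic matrices}\label{IP}
We first recall slices, and then bound their norm.

\begin{definition}\label{slice}
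A \emph{partition into slices} is an infinite sequence of times,~$0=k_0<k_1<\cdots$, such that all row sums of each product
\begin{equation*}
M_j=P_{k_{j+1}-1}\cdots P_{k_j},\qquad j\geq0,
\end{equation*}
are less than one. The slice~$M_j$ has \emph{length}~$|M_j|=k_{j+1}-k_j$.
\end{definition}

Identity factors may be deleted before the lengths are counted, as in~\cite{SK}; this changes neither the products nor the assumptions. For~$k\geq0$, put
\begin{equation*}
\delta_k=\beta_1^{k-1}(1-\beta_2).
\end{equation*}

\begin{lem}\label{gap}
If all rows of~$P_1,\ldots,P_k$ are of type (a) or (b), then each row sum of~$P_k\cdots P_1$ is either equal to~$1$ or at most~$1-\delta_k$.
\end{lem}
\begin{proof}
For~$k=0$ the product is the identity, and all row sums are~$1$. Let~$k\geq1$ and~$\mb{v}=P_{k-1}\cdots P_1\mb{1}$. By induction, each~$1-v_l$ is zero or at least~$\delta_{k-1}$; in particular,~$\mb{v}\leq\mb{1}$. The row sums in question are the numbers~$\mb{p}\mb{v}$, where~$\mb{p}$ is a row of~$P_k$. If~$\mb{p}$ is of type (b), then~$\mb{p}\mb{v}\leq\beta_2\leq1-\delta_k$. If~$\mb{p}$ is of type (a), then
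\begin{equation}\label{avg}
1-\mb{p}\mb{v}=\sum_{l}p_l(1-v_l).
\end{equation}
Each term is zero or at least~$\beta_1\delta_{k-1}=\delta_k$, and hence so is the sum.
\end{proof}

A slice has no row sum equal to~$1$, so
\begin{equation}\label{norm}
\|M_j\|_\infty\leq1-\delta_{|M_j|}.
\end{equation}

{\bf Remark:} Definition~\ref{slice} includes the particular slices constructed in~\cite{SK}. Such a slice opens with an anchor update, runs until each row of the partial product has become sub-stochastic, and closes just before the next anchor update. Its row sums are all below one because, under {\bf A0--A2}, a row sum~$v_i<1$ cannot return to one. Indeed, if~$\mb{p}$ is the~$i$th row of the next factor, then either~$\mb{p}\mb{v}\leq\beta_2$, or~$p_i\geq\beta_1$ and Eq.~\eqref{avg} gives~$1-\mb{p}\mb{v}\geq p_i(1-v_i)>0$.

\section{Stability of discrete-time systems}\label{stability}
Consider the unforced system and its samples,~$\mb{y}(t)=\mb{x}(k_t)$, at the slice boundaries:
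\begin{equation}\label{free}
\mb{x}(k+1)=P_k\mb{x}(k),\qquad\mb{y}(t+1)=M_t\mb{y}(t).
\end{equation}

\begin{definition}
Following~\cite{SK}, we call a system \emph{absolutely asymptotically stable} if its state tends to zero from every initial condition.
\end{definition}

Cases (i)--(iii) below are~\cite[Theorem~1]{SK}. Case (iv) is an addition, in the spirit of the series condition in~\cite[Theorem~2]{Lorenz}.

\begin{thm}\label{main}
Let every row of every~$P_k$ be of type (a) or (b), as holds under {\bf A0--A2}, and let the sequence be partitioned into slices,~$M_0,M_1,\ldots$. Both systems in Eq.~\eqref{free} are absolutely asymptotically stable under any one of these conditions:
\begin{enumerate}[(i)]
\item for some~$N\in\mbb{N}$, we have~$|M_j|\leq N$ for all~$j$;
\item for some~$N\in\mbb{N}$, we have~$|M_j|\leq N$ for infinitely many~$j$;
\item for some~$\gamma_1\in[0,1]$ and~$\gamma_2>0$, there are distinct indices,~$j_1,j_2,\ldots$, in any order, with
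\begin{equation}\label{growth}
|M_{j_i}|\leq\frac{1}{\ln\beta_1}\ln\left(\frac{1-e^{-\gamma_2i^{-\gamma_1}}}{1-\beta_2}\right)+1,\qquad i\geq1;
\end{equation}
\item $\sum_j\beta_1^{|M_j|}=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Since~$\|P_k\|_\infty\leq1$ for all~$k$, Eq.~\eqref{norm} gives
\begin{equation*}
\|\mb{x}(k)\|_\infty\leq\|\mb{y}(t)\|_\infty\leq\|\mb{x}(0)\|_\infty\prod_{j<t}\left(1-\delta_{|M_j|}\right),\qquad k\geq k_t.
\end{equation*}
All factors lie in~$[0,1]$, so it suffices to find some of them whose product is zero. Under (i) or (ii), infinitely many factors are at most~$1-\delta_N<1$. Under (iii), multiplying Eq.~\eqref{growth} by~$\ln\beta_1<0$ and exponentiating gives~$1-\delta_{|M_{j_i}|}\leq e^{-\gamma_2i^{-\gamma_1}}$, and these bounds have product zero because~$\sum_ii^{-\gamma_1}=\infty$. Under (iv), use~$1-\delta\leq e^{-\delta}$ and~$\sum_j\delta_{|M_j|}=\infty$.
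\end{proof}

In case (iii) we have written out two requirements that~\cite{SK} leaves to its proof. The ranges of~$\gamma_1$ and~$\gamma_2$ are specified there, and the indices are treated as distinct when one factor is taken for each~$i$. Section~\ref{example} shows that the statement is false if repetitions are allowed.

\section{Distributed Dynamic Fusion}\label{app}
In the leader-follower algorithm there is one anchor, with a constant state~$u$, and all updates are convex combinations. The usual passage to the error vector, cf.~\cite[Lemma~8]{PTCF}, gives the steady-state.

\begin{cor}\label{lf}
Assume the hypotheses of Theorem~\ref{main}, including one of (i)--(iv). If~$\mb{u}(k)=u\in\mbb{R}$ and~$P_k\mb{1}+B_k=\mb{1}$ for all~$k$, then every solution of Eq.~\eqref{ltv} tends to~$u\mb{1}$.
\end{cor}
\begin{proof}
We have~$\mb{x}(k+1)-u\mb{1}=P_k\left(\mb{x}(k)-u\mb{1}\right)$, so Theorem~\ref{main} applies.
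\end{proof}

This is~\cite[Theorem~2]{SK}, with a hypothesis on the slice lengths stated explicitly. The next section shows that such a hypothesis is needed.

\section{Illustrative Example}\label{example}
In the following example, a sensor dilutes what it has learned from the anchor before passing it on. The mechanism is that of Moreau's counterexample for consensus,~\cite{Moreau}, as presented in~\cite{Lorenz}.

Let~$n\geq2$,~$0<\beta_1\leq1/2$, and~$0<\beta_2<1$, and take any integers~$L_0,L_1,\ldots\geq n$. Note that the update in {\bf A1} is possible only if~$\beta_1\leq1/2$, and that a slice needs at least~$n$ steps when sensors update one at a time. Let the~$j$th block consist of the following~$L_j$ updates:
\begin{enumerate}
\item $x_1\leftarrow\beta_2x_1+(1-\beta_2)u$, once;
\item $x_1\leftarrow\beta_1x_1+(1-\beta_1)x_2$, repeated~$L_j-n$ times;
\item $x_i\leftarrow\beta_1x_{i-1}+(1-\beta_1)x_i$, for~$i=2,\ldots,n$ in turn.
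\end{enumerate}
These updates are convex combinations and satisfy {\bf A0--A2}. To find the row sums of their product,~$M_j$, start from~$\mb{x}=\mb{1}$ with~$u=0$. The first step makes~$1-x_1=\delta_1$. Every later step gives weight~$1-\beta_1$ to a state that still equals one, and weight~$\beta_1$ to the state updated last. Hence
\begin{equation*}
(M_j\mb{1})_i=1-\delta_{L_j-n+i},\qquad i=1,\ldots,n.
\end{equation*}
Thus~$M_j$ is a slice of length~$L_j$, and it attains equality in Eq.~\eqref{norm}. Since row~$n$ becomes sub-stochastic only at the last step, these are also the slices given by the construction of~\cite{SK}.

Now suppose that~$\sum_j\beta_1^{L_j}<\infty$. The numbers~$\varepsilon_j=\delta_{L_j-n+1}$ are summable and at most~$1-\beta_2<1$, and~$M_j\mb{1}\geq(1-\varepsilon_j)\mb{1}$. From~$\mb{y}(0)=\mb{1}$, non-negativity gives
\begin{equation*}
\mb{y}(t)\geq c\,\mb{1}\quad\mbox{for all }t,\qquad c=\prod_{j\geq0}(1-\varepsilon_j)>0.
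\end{equation*}
So the sensors do not converge to the anchor state,~$u=0$. For the parameters above, a sequence of slice lengths therefore guarantees stability under {\bf A0--A2} \emph{if and only if} it satisfies condition (iv).

In particular, the example with~$L_j=n+j$ is not absolutely asymptotically stable. Its first slice satisfies the bound in Eq.~\eqref{growth} for every~$i$ once~$\gamma_2\leq-\ln(1-\delta_n)$, which is why the indices in case (iii) must be distinct.

\section{Conclusion}\label{conc}
Under the weight bounds of Safavi and Khan, the row sums of any product of~$k$ system matrices avoid the interval~$(1-\delta_k,1)$. This bounds the norm of a slice without reference to how information travels within it, and multiplying the bounds proves all three cases of their stability theorem. The same bounds give the series condition~$\sum_j\beta_1^{|M_j|}=\infty$, which for~$n\geq2$,~$\beta_1\leq1/2$, and~$\beta_2>0$ is the weakest sufficient condition on the slice lengths.

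\begin{thebibliography}{9}

\bibitem{SK}
S.~Safavi and U.~A. Khan, ``Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion,'' arXiv:1412.8018, 2014.

\bibitem{SK2}
S.~Safavi and U.~A. Khan, ``Localization in mobile networks via virtual convex hulls,'' arXiv:1504.01207, 2015.

\bibitem{SK3}
S.~Safavi and U.~A. Khan, ``An opportunistic linear-convex algorithm for localization in mobile robot networks,'' arXiv:1703.06387, 2017.

\bibitem{Lorenz}
J.~Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.

\bibitem{OPS}
A.~Olshevsky, I.~Ch. Paschalidis, and A.~Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.

\bibitem{Azim}
P.~Azimzadeh, ``A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix,'' arXiv:1701.06951, 2017.

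\bibitem{PTCF}
A.~V. Proskurnikov, R.~Tempo, M.~Cao, and N.~E. Friedkin, ``Opinion evolution in time-varying social influence networks with prejudiced agents,'' arXiv:1704.06900, 2017.

\bibitem{TVFJ}
``Stability and robustness of time-varying opinion dynamics: A graph-theoretic approach,'' arXiv:2510.01580, 2025.

\bibitem{Moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~2, pp.~169--182, 2005.

\end{thebibliography}
\end{document}
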